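\documentclass[conference,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\sy}{\mathrm{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}

\begin{document}

\title{An Asymptotically Exact Backdoor Certificate\\ for Unordered Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding noise to training data makes it possible to certify predictions against backdoor attacks. The RAB certificate of Weber et al.\ does this through a Neyman--Pearson condition that is tight over all base classifiers. Its worst-case classifier, however, relies on the position at which each training record is stored. We determine what the same noise and the same two class probabilities certify when the learner ignores the order of the records.
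We first prove a robustness condition for arbitrary smoothing distributions that contains the RAB condition as a special case, together with a converse. We then solve the Gaussian case. The Euclidean size of the attack is replaced by a smaller quantity $\rho$, defined by entropic optimal transport. Suppose each class holds a fixed fraction of the $n$ records and has bounded diameter relative to the noise. Then $\rho<\frac12(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$ is necessary and sufficient for certification, up to an additive $n^{-1/4+o(1)}$. The error is uniform in the dimension, the dataset, the attack and the confidence levels. In this setting a fixed trigger is certified on $\Theta(\sqrt n)$ poisoned records, where RAB certifies $O(1)$.
\end{abstract}

\section{Introduction}

A backdoor attack plants a small pattern in some training records, so that the trained model misbehaves on test inputs carrying the pattern~\cite{gu}. Weber, Xu, Karla\v{s}, Zhang and Li~\cite{rab} proposed a certified defense, RAB, which trains on noisy copies of the data and takes a majority vote. Their main theorem reduces certification to a hypothesis test between two product distributions. With Gaussian noise of scale $\sigma$, it shows that perturbations $\delta_1,\dots,\delta_n$ of the records cannot change the prediction if
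\begin{equation}\label{eq:rabgauss}
\frac1\sigma\Big(\sum_{i=1}^n\|\delta_i\|^2\Big)^{1/2}<\rho^*:=\frac{\Phi^{-1}(p_A)-\Phi^{-1}(p_B)}2 .
\end{equation}
Here $p_A$ and $p_B$ bound the two largest class probabilities, and $\Phi$ is the standard normal distribution function.

At a given confidence, \eqref{eq:rabgauss} tolerates the same number of triggered records however large the dataset is. Weber et al.\ prove that their condition is tight, and recent frameworks~\cite{saxena,rose} obtain further guarantees by changing or composing smoothing mechanisms. But the classifier that attains~\eqref{eq:rabgauss} thresholds $\sum_i\langle\delta_i,z_i\rangle$, where $z_i$ is the $i$-th noisy record. It must know which noisy record came from which original one. A learner that receives its data in random order is not given this information. This leads to our question: \emph{which attacks can be certified when the training set is treated as a set?}

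Our \textbf{first contribution} is a general condition. Since the learner cannot see which record produced which sample, we may pass the effect of an attack from the poisoned records to other records with the same label. We bound the error of this operation explicitly and apply the Neyman--Pearson lemma to the resulting product distribution. Passing nothing gives back the main theorem of~\cite{rab}.

Our \textbf{second contribution}, and our main result, is the exact threshold for Gaussian noise on bounded data. The best way to pass the attack around solves an entropic transport problem with value $S$. Replacing the left side of~\eqref{eq:rabgauss} by $\sqrt{2S}$ gives a condition that is both necessary and sufficient, up to an error that vanishes with $n$. The attack may change every record, and $1-p_A$ may be exponentially small in $n$.

\vspace{0.5em}
\noindent{\bf Summary of Technical Contributions.}
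\begin{itemize}
\item A finite-sample robustness condition for joint training-time and test-time attacks that extends \cite[Theorem~1]{rab}, and a converse (Theorems~\ref{thm:general} and~\ref{thm:tight}).
\item A dimension-free, asymptotically exact certificate for Gaussian smoothing (Theorem~\ref{thm:gauss}).
\item Matching bounds of order $\sqrt n$ on the certifiable number of poisoned records, and an extension to noise with bounded likelihood ratios (Corollaries~\ref{cor:size}--\ref{cor:other}).
\end{itemize}

\vspace{0.5em}
\noindent{\bf Outline.}
Section~\ref{s:back} recalls the RAB theorem and Section~\ref{s:threat} fixes the setting. Section~\ref{s:general} gives the general condition, which Section~\ref{s:backdoor} specializes to particular noise distributions. Sections~\ref{s:related}--\ref{s:concl} discuss earlier work and limitations, and conclude. Full proofs are in the appendix.

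\section{Background}\label{s:back}

\subsection{Randomized smoothing of the training set}
Let $\cD=((x_i,y_i))_{i=1}^n$, with $x_i\in\bR^d$ and $y_i\in\{1,\dots,C\}$, $C\ge2$. A base classifier $h$, which may be randomized, maps a test input and a training set to a label. Draw independent noise vectors $X$ and $D=(D^{(1)},\dots,D^{(n)})$, and add them to the test input and the training features. Labels receive no noise. The smoothed class probabilities are
\[
G(y\mid x,\cD)=\Pr\big(h(x+X,\cD+D)=y\big),
\]
and the smoothed classifier predicts the most probable label. The defender knows bounds
\begin{equation}\label{eq:conf}
G(y_A\mid x,\cD)\ge p_A>p_B\ge\max_{y\ne y_A}G(y\mid x,\cD).
\end{equation}

\subsection{The RAB certificate}
A test is a measurable function $\phi$ with values in $[0,1]$, and $\PP\phi$ denotes its mean under $\PP$. The optimal type II error at level $\alpha$ is
\[
\beta^*(\alpha;\PP,\QQ)=\min\{1-\QQ\phi:\ \PP\phi\le\alpha\}.
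\]
Let $\PP$ and $\QQ$ be the laws of the noisy input at $(x,\cD)$ and at $(x+\Omega,\cD+\Delta)$, where $\Delta=(\delta_1,\dots,\delta_n)$. Theorem~1 of~\cite{rab} states that the prediction at the second input is also $y_A$ if
\begin{equation}\label{eq:rab}
\beta^*(1-p_A;\PP,\QQ)+\beta^*(p_B;\PP,\QQ)>1 .
\end{equation}

\section{Threat Model and Method Overview}\label{s:threat}

\subsection{Notation}
Write $\PP=P_0\otimes P_1\otimes\dots\otimes P_n$ and $\QQ=Q_0\otimes Q_1\otimes\dots\otimes Q_n$. Index $0$ refers to the test input and index $i\ge1$ to the features of record $i$. Let $I_c=\{i:y_i=c\}$. A function of $(z_0,\dots,z_n)$ is \emph{invariant} if it is unchanged by permuting coordinates within each $I_c$. The average of a measure $\MM$ over these permutations is denoted by $\MM^\sy$. Unmarked vector norms are Euclidean.

\subsection{Threat Model and the Goal of Defense}
The threat model is that of~\cite{rab}: the attacker chooses $(\Omega,\Delta)$ with full knowledge of the data and the learner. We always write $(x,\cD)$ for the input at which~\eqref{eq:conf} is measured. For a backdoor certificate, $x$ is the triggered test input, $\cD$ is the poisoned dataset, $\Omega=0$, and $\Delta$ removes the planted patterns.

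We call $(\Omega,\Delta)$ \emph{certifiable} if, for every invariant base classifier satisfying~\eqref{eq:conf}, $y_A$ is the unique maximizer of $G(\cdot\mid x+\Omega,\cD+\Delta)$. A randomized classifier is invariant if its output distribution is. Every learner that begins by shuffling its training data is invariant, so a defender who controls training can always arrange invariance.

\subsection{Method Overview}
For invariant classifiers the relevant test is between $\PP^\sy$ and $\QQ^\sy$, and its likelihood ratio is a ratio of permanents. We replace $\QQ$ by another product measure $\RR$ that has the same sum of marginals in each class. For a suitable $\RR$, invariant tests can hardly tell $\RR$ from $\QQ$, and the optimal test of $\PP$ against $\RR$ is already invariant. The first property gives a certificate, and the second shows that it is tight.

\section{A Framework for Certified Robustness of Invariant Learners}\label{s:general}

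\subsection{Preliminaries}
Put $\beta^\sy(\alpha)=\beta^*(\alpha;\PP^\sy,\QQ^\sy)$. Averaging a test over permutations shows that this is the optimal type II error for $\PP$ against $\QQ$ among invariant tests. For tightness statements we assume, as in \cite[Theorem~2]{rab}, that
\begin{equation}\label{eq:norm}
0<p_B\le1-p_A\le(C-1)p_B .
\end{equation}
Bounds in~\eqref{eq:conf} with $p_A<1$ and $p_B>0$ can always be put in this form by lowering $p_B$ or raising $p_A$. The following lemma is the argument of~\cite{cohen,rab} applied to the symmetrized pair.

\begin{lem}\label{lem:reduce}
If $\beta^\sy(1-p_A)+\beta^\sy(p_B)>1$, the attack is certifiable. If~\eqref{eq:norm} holds and this sum is less than $1$, it is not.
\end{lem}

The remaining task is to evaluate $\beta^\sy$.

\subsection{A General Condition for Provable Robustness}

\begin{defn}\label{def:sur}
A \emph{surrogate} for the attack consists of probability measures $R_1,\dots,R_n$ and finite signed measures $\nu_{ij}=-\nu_{ji}$ of total mass zero, with $\nu_{ij}=0$ when $y_i\ne y_j$, such that
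\[
Q_i-R_i=\sum_j\nu_{ij}\qquad(1\le i\le n).
\]
Put $\RR=Q_0\otimes R_1\otimes\dots\otimes R_n$ and $\tau_{ij}=\max\{\TV(Q_i,Q_j),\TV(R_i,R_j)\}$. The \emph{cost} of the surrogate is
\begin{equation}\label{eq:cost}
\varepsilon=2\Bigg(\sum_{(i,j):\,\nu_{ij}\ne0}\frac{\tau_{ij}}{1-\tau_{ij}}\int\Big(\frac{d\nu_{ij}}{d(Q_i+R_i)}\Big)^2d(Q_i+R_i)\Bigg)^{1/2}.
\end{equation}
For each ordered pair in the sum, we require that $\tau_{ij}<1$ and that the density exists and is square integrable.
\end{defn}

\begin{thm}\label{thm:general}
Let $h$ satisfy~\eqref{eq:conf}. Take a surrogate of cost $\varepsilon$ such that exchanging records $i$ and $j$ leaves $h$ unchanged whenever $\nu_{ij}\ne0$. If
\begin{equation}\label{eq:new}
\beta^*(1-p_A;\PP,\RR)+\beta^*(p_B;\PP,\RR)>1+2\varepsilon,
\end{equation}
then $y_A$ is the unique maximizer of $G(\cdot\mid x+\Omega,\cD+\Delta)$.
\end{thm}

\begin{proof}[Proof (Sketch)]
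Interpolate each coordinate from $R_i$ to $Q_i$. By symmetry, the contributions of $\nu_{ij}$ and $\nu_{ji}$ to the derivative combine into a function of $(z_i,z_j)$ with mean zero in each argument. Such functions are orthogonal for distinct pairs, which gives~\eqref{eq:cost}. See Appendix~\ref{a:general}.
\end{proof}

Two observations explain the theorem.
\begin{itemize}
\item The choice $\nu_{ij}=0$ is allowed for every $h$. It has $\RR=\QQ$ and $\varepsilon=0$, so~\eqref{eq:new} becomes~\eqref{eq:rab}.
\item Suppose that $\sum_{i\in I_c}R_i=\sum_{i\in I_c}Q_i$ for every $c$. Subject to the finiteness requirements, we can take
\begin{equation}\label{eq:flow}
\nu_{ij}=\frac{(Q_i-R_i)-(Q_j-R_j)}{|I_c|}\qquad(i,j\in I_c).
\end{equation}
Then $\varepsilon^2$ is an \emph{average} over pairs in each class, so it can be small even when many records are attacked.
\end{itemize}

The next theorem identifies surrogates for which~\eqref{eq:new} is tight.

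\begin{thm}\label{thm:tight}
Suppose a surrogate of cost $\varepsilon$ satisfies $dR_i=a_i\,b_{y_i}\,dP_i$, with constants $a_i>0$ and one function $b_c\ge0$ for each class. Then
\[
\sup_{\alpha\in[0,1]}|\beta^\sy(\alpha)-\beta^*(\alpha;\PP,\RR)|\le\varepsilon .
\]
In particular, under~\eqref{eq:norm}, the attack is not certifiable if the left side of~\eqref{eq:new} is less than $1-2\varepsilon$.
\end{thm}

Measures of this form arise from the entropic transport (Schr\"odinger) problem~\cite{csiszar,leonard}
\begin{equation}\label{eq:S}
S=\min\Big\{\sum_{i=1}^n\KL(R_i\|P_i):\ \sum_{i\in I_c}R_i=\sum_{i\in I_c}Q_i\ \text{ for every }c\Big\},
\end{equation}
where the $R_i$ range over probability measures. We call its minimizer, together with~\eqref{eq:flow}, the \emph{entropic surrogate}. For the noise distributions below the minimizer exists, is unique and has the form required by Theorem~\ref{thm:tight}. Moreover, $S$ is the value of a concave maximization in $n$ real variables (Lemma~\ref{lem:sink}).

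\section{Provable Robustness Against Backdoors}\label{s:backdoor}

\subsection{Gaussian Smoothing}
Let $D^{(i)}\sim\cN(0,\sigma^2I)$ and $X\sim\cN(0,\sigma_0^2I)$, and put $\omega=\|\Omega\|/\sigma_0$. If $\Omega=0$, the test noise may be omitted and $\omega=0$. Define
\begin{equation}\label{eq:rho}
\rho=\sqrt{\omega^2+2S},\qquad \rho_0=\Big(\omega^2+\sigma^{-2}\sum_i\|\delta_i\|^2\Big)^{1/2}.
\end{equation}
The RAB condition~\eqref{eq:rab} reads $\rho_0<\rho^*$. Taking $R_i=Q_i$ in~\eqref{eq:S} shows that $\rho\le\rho_0$. Write $\beta_\rho(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\rho)$.

\begin{asm}\label{asm}
Each class has at least $\kappa n$ records. For each class, some ball of radius $B\sigma$ contains its features in both $\cD$ and $\cD+\Delta$.
\end{asm}

\begin{thm}[Gaussian Smoothing]\label{thm:gauss}
For all $B,\kappa,\eta>0$ there is $n_0=n_0(B,\kappa,\eta)$ with the following property. Let $n\ge n_0$, let the dimension $d$ be arbitrary, and suppose that Assumption~\ref{asm} holds. Then
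\begin{equation}\label{eq:curve}
\sup_{\alpha\in[0,1]}|\beta^\sy(\alpha)-\beta_\rho(\alpha)|\le(1+\rho)\,n^{-1/2+\eta}.
\end{equation}
Furthermore, for all $p_A>p_B$ satisfying~\eqref{eq:norm}:
\begin{enumerate}
\item[(i)] if $\rho\le\rho^*-n^{-1/4+\eta}$, the attack is certifiable;
\item[(ii)] if $\rho\ge\rho^*+n^{-1/4+\eta}$, the attack is not certifiable.
\end{enumerate}
\end{thm}

\begin{proof}[Proof (Sketch)]
For $\rho\le n^{1/4}$, the entropic surrogate moves each record only slightly, so its log-likelihood ratio is close to $\cN(\rho^2/2,\rho^2)$. A Gaussian integral formula for permanents shows that $\QQ^\sy$ is close to $\RR^\sy$, even if the attack moves every record a long way. For $\rho\ge n^{1/4}$, we compare the two symmetrized densities on a logarithmic scale, using the van der Waerden inequality. An error $t$ on that scale moves the threshold by only about $t/\rho$. See Appendices~\ref{a:prep}--\ref{a:far}.
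\end{proof}

The next corollary compares $\rho$ with norms of the perturbation.

\begin{cor}\label{cor:size}
Under Assumption~\ref{asm}, $\rho=\rho_0$ if and only if $\delta_i$ is constant on each class. If $\Omega=0$, then for some $K=K(B,\kappa)$,
\begin{equation}\label{eq:size}
\frac{\|\sum_i\delta_i\|}{\sigma\sqrt n}\le\rho\le K\,\frac{\sum_i\|\delta_i\|}{\sigma\sqrt n}.
\end{equation}
\end{cor}

Suppose that one pattern $\delta$ is placed on $r$ records. RAB requires $r<(\sigma\rho^*/\|\delta\|)^2$. By Theorem~\ref{thm:gauss} and~\eqref{eq:size}, for every choice of the $r$ records the attack is
\[
\text{certifiable if }\ r\le\frac{\sigma(\rho^*-o(1))}{K\|\delta\|}\sqrt n,
\qquad\text{and not certifiable if }\ r\ge\frac{\sigma(\rho^*+o(1))}{\|\delta\|}\sqrt n .
\]
The dependence on $B$ can also be made explicit.

\begin{cor}\label{cor:grow}
For $\kappa,\eta>0$ there is $c=c(\kappa,\eta)$ such that, under Assumption~\ref{asm} and for all $n$ and $B$,
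\[
\sup_{\alpha\in[0,1]}|\beta^\sy(\alpha)-\beta_\rho(\alpha)|\le e^{c(1+B^2)}(1+\rho_0)\,n^{-1/2+\eta}.
\]
\end{cor}

For instance, if $\Omega=0$ and at most $n^{0.99}$ records are changed, the error still vanishes when $B$ is a small multiple of $\sqrt{\log n}$.

\subsection{Other Smoothing Distributions}

\begin{cor}[Bounded Likelihood Ratios]\label{cor:other}
Suppose that each class has at least $\kappa n$ records, and that any two of the laws $\{P_i,Q_i:i\in I_c\}$ have likelihood ratio at most $\Gamma$, for each $c$. If at most $r$ records are changed, the entropic surrogate has $\varepsilon\le K\sqrt{r/n}$ and $S\le Kr^2/n$, where $K=K(\Gamma,\kappa)$. If also $\Omega=0$ and $r<(p_A-p_B)\sqrt n/K$, the attack is certifiable.
\end{cor}

This covers Laplace noise on classes of bounded $L_1$ diameter. For such noise, Theorem~\ref{thm:tight} determines $\beta^\sy$ up to a vanishing error whenever $r=o(n)$.

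\vspace{0.5em}
\noindent{\bf Discussions.}
The largest certified $L_2$ ball does not grow, because translating a whole class gives $\rho=\rho_0$. In every direction that is not a classwise translation, $\rho$ is strictly smaller than $\rho_0$. For one pattern placed on $r$ records, the ratio $\rho/\rho_0$ is of order $\sqrt{r/n}$. The new certificates need no additional trained models.

\section{Related Work}\label{s:related}

\noindent\textbf{Certified defenses against poisoning.}
RAB~\cite{rab} extends the analysis of Cohen et al.~\cite{cohen} to training data. Bagging~\cite{jia} and partition aggregation~\cite{dpa} certify many poisoned records by showing each model only a small part of the data. Saxena et al.~\cite{saxena} compose mechanisms through privacy profiles. Rose and Oprea~\cite{rose} combine subsampling with feature and label noise through $f$-divergences. For Gaussian noise without subsampling, their bound is again a function of $\rho_0$. We keep the RAB mechanism, in which each model sees every record, and strengthen its certificate.

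\noindent\textbf{Certificates that use invariance.}
The idea that invariance can strengthen a smoothing certificate is due to Schuchardt and G\"unnemann~\cite{inv}, which is the closest work in certification. They obtain tight certificates for translations and rotations. For permutations they give an orbit-based certificate, which in our setting minimizes $\rho_0$ over re-indexings of $\cD+\Delta$. Since $\rho$ does not depend on the indexing, it is never larger than this minimum. It can be smaller by a factor of order $\sqrt{n/r}$, for example when the records of each class of $\cD$ coincide, so that re-indexing gains nothing.

\noindent\textbf{Shuffling and permutation mixtures.}
Privacy amplification by shuffling~\cite{blanket,clones} bounds the effect of changing one record. Shvets~\cite{shvets} derives Gaussian limits for neighboring binary datasets with finite output alphabets, and Takagi and Liew~\cite{takagi} treat randomizers that include the Gaussian. Han and Niles-Weed~\cite{hnw} compare permutation mixtures with i.i.d.\ laws, and prove a dimension-free $O(n^{-1/2})$ total variation bound for changing one component. With the triangle inequality, their bound already implies that some multiple of $(p_A-p_B)\sqrt n$ changes can be tolerated. Our contribution is the exact threshold, for arbitrary pairs of datasets and at every confidence level. Lemma~\ref{lem:fock} builds on their use of permanents, complex Gaussians and a spectral gap, and its bound on $\|\ell\|_2$ is due to them.

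\noindent\textbf{Entropic transport and Gaussian mixtures.}
The quantity $S/n$ is the classical large deviation rate in Schr\"odinger's problem~\cite{leonard}. That principle suggests our threshold up to $o(\sqrt n)$, whereas Theorem~\ref{thm:gauss} locates it up to $o(1)$. Harchaoui, Liu and Pal~\cite{hlp} study fluctuations of discrete Schr\"odinger bridges. Bounding a permanent by matrix scaling and the van der Waerden inequality follows~\cite{lsw}. Lemma~\ref{lem:norm} is related to the divergence comparisons for Gaussian mixtures in~\cite{junggao,leema}.

\section{Limitations}\label{s:limits}
The improvement requires the noise distributions of different records to overlap. Suppose that all records are at least $6\sigma\sqrt{\log n}+2\max_i\|\delta_i\|$ apart. Under both $\PP$ and $\QQ$, matching each sample to the nearest $x_i$ then recovers the order, except with probability at most $n^2\Phi(-3\sqrt{\log n})\le n^{-2}$. Invariance therefore gives no asymptotic gain at fixed confidence. We do not expect a gain on raw images at the noise levels used in~\cite{rab}. Tabular data and low-dimensional features are closer to our setting.

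We report no experiments. Theorems~\ref{thm:general} and~\ref{thm:tight} have explicit constants, but $n_0$ in Theorem~\ref{thm:gauss} grows quickly with $B$. We do not claim that the exponent $1/4$ is optimal.

\section{Discussion and Conclusion}\label{s:concl}
For learners that ignore the order of their data, the RAB condition can be strengthened without changing the smoothing procedure. With Gaussian noise and bounded classes, entropic transport gives the asymptotically exact measure of the size of an attack. Two problems remain open: maximizing $\rho$ efficiently over a given attack budget, and finding the threshold when the records overlap only sparsely.

\appendices
\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:reduce} and Theorems~\ref{thm:general} and~\ref{thm:tight}}\label{a:general}
Write $h_y(z)$ for the probability that $h$ outputs $y$ on the noisy input $z$.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
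The invariant tests $1-h_{y_A}$ and $h_y$, $y\ne y_A$, have levels at most $1-p_A$ and $p_B$. Hence $\QQ h_{y_A}\ge\beta^\sy(1-p_A)$ and $\QQ h_y\le1-\beta^\sy(p_B)$. This proves the first claim.

For the second, take nested likelihood ratio tests $\phi_B\le\phi_A$ for $\PP^\sy$ against $\QQ^\sy$, of sizes $p_B$ and $1-p_A$. They can be chosen invariant, and equal if $C=2$. Fix $y_B\neq y_A$, set $h_{y_A}=1-\phi_A$ and $h_{y_B}=\phi_B$, and split $\phi_A-\phi_B$ equally among the other labels. By~\eqref{eq:norm}, this classifier satisfies~\eqref{eq:conf}. However, $\QQ h_{y_A}=\beta^\sy(1-p_A)<1-\beta^\sy(p_B)=\QQ h_{y_B}$.
\end{proof}

\begin{lem}\label{lem:transfer}
Take a surrogate of cost $\varepsilon$. If a test $\phi$ is symmetric in $z_i,z_j$ whenever $\nu_{ij}\ne0$, then $|\QQ\phi-\RR\phi|\le\varepsilon$.
\end{lem}

\begin{proof}
For $0<t<1$ let $M_i=tQ_i+(1-t)R_i$ and $\MM_t=Q_0\otimes M_1\otimes\dots\otimes M_n$. All sums below run over pairs with $\nu_{ij}\neq0$. Let $\phi_{ij}(z_i,z_j)$ be the integral of $\phi$ over the other coordinates. It is symmetric in its two arguments. The product rule gives
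\[
\frac d{dt}\MM_t\phi=\sum_{i<j}\int\phi_{ij}\,d(\nu_{ij}\otimes M_j-M_i\otimes\nu_{ij}).
\]
Fix a pair. The measure $M_i\wedge M_j$ has mass $o\ge1-\tau_{ij}$, by convexity of total variation. Put $W=(M_i\wedge M_j)/o$. Its densities with respect to $M_i$ and $M_j$ are at most $1/o$, so $\chi^2(W\|M_i)$ and $\chi^2(W\|M_j)$ are at most $1/o-1\le\tau_{ij}/(1-\tau_{ij})$. By symmetry, $\phi_{ij}$ has the same integral against $\nu_{ij}\otimes W$ and $W\otimes\nu_{ij}$. We may therefore replace the signed measure in the $(i,j)$ term by
\[
\nu_{ij}\otimes(M_j-W)-(M_i-W)\otimes\nu_{ij}.
\]
Let $g_{ij}(z_i,z_j)$ be its density with respect to $M_i\otimes M_j$. Both marginals of this measure vanish. Thus $g_{ij}$ has mean zero in each argument, and the $g_{ij}$ for distinct pairs are orthogonal in $L^2(\MM_t)$. Also
\[
\MM_tg_{ij}^2\le\frac{2\tau_{ij}}{1-\tau_{ij}}\Bigg[\int\Big(\frac{d\nu_{ij}}{dM_i}\Big)^2dM_i+\int\Big(\frac{d\nu_{ji}}{dM_j}\Big)^2dM_j\Bigg].
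\]
Since $M_i\ge\min(t,1-t)(Q_i+R_i)$, we get $\sum_{i<j}\MM_tg_{ij}^2\le\varepsilon^2/(2\min(t,1-t))$. By Cauchy--Schwarz,
\[
\Big|\frac d{dt}\MM_t\phi\Big|=\Big|\MM_t\Big[(\phi-\tfrac12)\sum_{i<j}g_{ij}\Big]\Big|\le\frac{\varepsilon}{2\sqrt{2\min(t,1-t)}} .
\]
The right side integrates to $\varepsilon$ over $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:transfer} to each $h_y$. By~\eqref{eq:conf},
\[
\QQ h_{y_A}\ge\beta^*(1-p_A;\PP,\RR)-\varepsilon,\qquad
\QQ h_y\le1-\beta^*(p_B;\PP,\RR)+\varepsilon\quad(y\ne y_A).
\]
Condition~\eqref{eq:new} says that the first bound exceeds the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Lemma~\ref{lem:transfer} gives $|\beta^\sy(\alpha)-\beta^*(\alpha;\PP^\sy,\RR^\sy)|\le\varepsilon$. The likelihood ratio of $\RR$ to $\PP$ depends on $z_1,\dots,z_n$ only through the invariant function $\prod_ia_ib_{y_i}(z_i)$. The Neyman--Pearson tests for this pair can thus be chosen invariant, and $\beta^*(\alpha;\PP^\sy,\RR^\sy)=\beta^*(\alpha;\PP,\RR)$. The last claim follows from Lemma~\ref{lem:reduce}.
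\end{proof}

\subsection{Auxiliary Lemmas}\label{a:prep}
Problem~\eqref{eq:S} splits over classes as $S=\sum_cS_c$. When we work in one class, we number its records $1,\dots,m$. We write $p_i,q_i,r_i$ for the densities of $P_i,Q_i,R_i$ with respect to a reference probability measure $\gamma$. Bars denote averages over the class, and $\|g\|_k=(\int|g|^kd\gamma)^{1/k}$. The first lemma is standard~\cite{csiszar}, and we include its proof.

\begin{lem}\label{lem:sink}
Suppose that all $p_i,q_i,1/p_i,1/q_i$ lie in $L^2(\gamma)$. Then~\eqref{eq:S} has a unique minimizer in the class. It has the form
\begin{equation}\label{eq:sink}
r_i=a_ip_i\,\frac{\bar q}{w},\qquad w=\frac1m\sum_ja_jp_j,\qquad a_i>0,\quad\frac1m\sum_ja_j=1,
\end{equation}
and $S_c=\sum_i\log a_i+m\int\log(\bar q/w)\,d\bar Q$. The vector $(\log a_i)$ maximizes this concave expression.
\end{lem}

\begin{proof}
The function $\Psi(u)=m\int\log(\sum_je^{u_j}p_j)\,d\bar Q-\sum_ju_j$ on $\bR^m$ is finite, convex and differentiable. It is unchanged by adding a constant to all $u_j$. On $\{\sum_ju_j=0\}$ it is at least $m\max_ju_j+m\min_j\int\log p_j\,d\bar Q$, so it has a minimizer. Take $a_i\propto e^{u_i}$ there. The first-order conditions say that $\int r_i\,d\gamma=1$, and clearly $\sum_ir_i=m\bar q$. For any feasible $(R_i')$, the constraint $\sum_iR_i'=m\bar Q$ gives
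\[
\sum_i\KL(R_i'\|P_i)=\sum_i\KL(R_i'\|R_i)+\sum_i\log a_i+m\int\log(\bar q/w)\,d\bar Q .
\]
This proves optimality and uniqueness. The last two terms add up to a constant minus $\Psi(\log a)$.
\end{proof}

\begin{lem}\label{lem:balance}
Let $u_1,\dots,u_m\ge0$ be functions on a measure space with $\int u_i=1+e_i$, $\sum_ie_i=0$ and $|e_i|\le\zeta$. Suppose that $o_{ik}:=\int\min(u_i,u_k)\ge o$ for all $i,k$, where $o>0$ and $o\ge2\zeta$. Then there are probability densities $v_i$ with $\sum_iv_i=\sum_iu_i$ and $|v_i-u_i|\le(2\zeta/o)u_i$.
\end{lem}

\begin{proof}
Take $v_i=u_i+\frac1m\sum_k(e_k-e_i)\min(u_i,u_k)/o_{ik}$. The correction has integral $-e_i$ and absolute value at most $(2\zeta/o)u_i\le u_i$. The corrections sum to zero over $i$, by antisymmetry.
\end{proof}

\noindent\emph{Conventions for Gaussian noise.}
Rescale so that $\sigma=1$, and translate each class so that its ball is centered at $0$. Take $\gamma=\cN(0,I)$. Then $\cN(x,I)$ has density $E_x(z)=\exp(\langle x,z\rangle-\|x\|^2/2)$. From now on $\RR$ is the entropic surrogate.

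The letter $K$ denotes constants that depend only on $B$, $\kappa$, $\eta$ and the exponents of the norms involved. We write $U\lesssim V$ if $U\le Kn^\eta V$ for every $\eta>0$. Note that $C\le1/\kappa$.

For real $s$ we have $\int E_x^s\,d\gamma=e^{s(s-1)\|x\|^2/2}$. By Jensen's inequality, for every $k\ge1$,
\begin{equation}\label{eq:mom}
\|u\|_k+\|1/u\|_k\le K
\end{equation}
whenever $u$ is a mixture of densities $E_x$ with $\|x\|\le B$. This applies to $p_i,q_i,\bar p,\bar q$ and $w$. By H\"older's inequality, $1/a_i=\int(\bar q/w)\,dP_i\le K$. By Jensen's inequality, $a_i\le\int(w/\bar q)\,dP_i\le K$. Hence~\eqref{eq:mom} also holds for $r_i$. Finally, if $u$ and $v$ satisfy~\eqref{eq:mom}, then
\begin{equation}\label{eq:overlap}
\int\min(u,v)\,d\gamma\ge\big(\|1/u\|_1+\|1/v\|_1\big)^{-1}\ge1/K .
\end{equation}

\begin{lem}\label{lem:norm}
Let $\nu$ be a signed measure on $\{\|x\|\le B\}$ with total variation norm at most $K$. Put $g=\int E_x\,d\nu(x)$ and $g_2=\int E_x\otimes E_x\,d\nu(x)$. For $k\ge2$ and $0<\eta<1$,
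\[
\|g\|_k+\|g_2\|_k\le K\|g\|_{1/2}^{1-\eta},
\]
where the norm of $g_2$ is taken under $\gamma\otimes\gamma$.
\end{lem}

\begin{proof}
Let $c_j=\|\int x^{\otimes j}d\nu\|^2/j!\ge0$ and
\[
F(s)=\iint e^{s\langle x,x'\rangle}d\nu(x)\,d\nu(x')=\sum_{j\ge0}c_js^j .
\]
Then $F(1)=\|g\|_2^2$. Nelson's theorem~\cite{nelson} says that the Ornstein--Uhlenbeck operator with correlation $(k-1)^{-1/2}$ is a contraction from $L^2(\gamma)$ to $L^k(\gamma)$. This operator maps $E_{\sqrt{k-1}\,x}$ to $E_x$, so $\|g\|_k^2\le F(k-1)$. Since $E_x\otimes E_x=E_{(x,x)}$, also $\|g_2\|_k^2\le F(2k-2)$. H\"older's inequality for the series gives $F(s)\le F(1)^{1-\eta}F(s^{1/\eta})^\eta$, and $F(s^{1/\eta})\le K^2\exp(s^{1/\eta}B^2)$. Therefore
\[
\|g\|_k+\|g_2\|_k\le K\|g\|_2^{1-\eta}.
\]
Combine the case $k=4$ with the interpolation inequality $\|g\|_2^7\le\|g\|_{1/2}\|g\|_4^6$. This gives $\|g\|_2^{1+6\eta}\le K\|g\|_{1/2}$. Substituting and renaming $\eta$ proves the lemma.
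\end{proof}

Set $\theta=\max(\rho/\sqrt n,\,1/n)$ and $L_i=\log(r_i/p_i)$. Since $\theta\ge1/n$, we have $\theta^{1-\eta}\le n^\eta\theta$.

\begin{lem}\label{lem:small}
For every $k\ge2$ and every record $i$,
\[
\|r_i-p_i\|_k\lesssim\theta,\qquad\|L_i\|_k\lesssim\theta,\qquad
\Big\|\frac1m\sum_j(q_j\otimes q_j-r_j\otimes r_j)\Big\|_k\lesssim\theta .
\]
\end{lem}

\begin{proof}
Pinsker's inequality gives $\frac1m\sum_j\|r_j-p_j\|_1\le\sqrt{2S_c/m}\le K\theta$. Hence $\|\bar q-\bar p\|_1\le K\theta$, and some $j$ has $\|r_j-p_j\|_1\le K\theta$. For this $j$, put $g=a_j\bar q-w=(r_j-p_j)w/p_j$. By Cauchy--Schwarz,
\[
\|g\|_{1/2}\le\|r_j-p_j\|_1\|w/p_j\|_1\le K\theta .
\]
Lemma~\ref{lem:norm} gives $\|g\|_k\lesssim\theta$ for all $k$. Since $\int g\,d\gamma=a_j-1$, it follows that $\|\bar q-w\|_k\lesssim\theta$.

For every $i$ we have $1/a_i-1=\int p_i(\bar q-w)/w\,d\gamma$. Thus $|a_i-1|\lesssim\theta$ and $\|a_i\bar q-w\|_k\lesssim\theta$. Now
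\[
r_i-p_i=\frac{p_i}w(a_i\bar q-w),\qquad|L_i|\le|a_i\bar q-w|\Big(\frac1w+\frac1{a_i\bar q}\Big),
\]
so the first two bounds follow from H\"older's inequality and~\eqref{eq:mom}. Applying Lemma~\ref{lem:norm} to $\bar q-\bar p$ gives $\|\frac1m\sum_j(q_j\otimes q_j-p_j\otimes p_j)\|_k\lesssim\theta$. The first bound gives $\|r_j\otimes r_j-p_j\otimes p_j\|_k\lesssim\theta$ for every $j$. Together these prove the third bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}: the Error Curve}\label{a:near}
Let $L=\log(d\RR/d\PP)=L_0+\sum_{i=1}^nL_i$. This function is invariant by~\eqref{eq:sink}, and $L_0\sim\cN(\omega^2/2,\omega^2)$ under $Q_0$.

We use the Berry--Esseen theorem in the following form. A sum of independent variables with total variance $V$ is within Kolmogorov distance $O(V^{-3/2}\sum_i\E|L_i-\E L_i|^3)$ of the normal law with the same mean and variance. The Gaussian summand $L_0$ contributes nothing to this bound, because it can be split into arbitrarily many independent small pieces.

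\begin{lem}\label{lem:product}
$\sup_\alpha|\beta^*(\alpha;\PP,\RR)-\beta_\rho(\alpha)|\lesssim(1+\rho)/\sqrt n$.
\end{lem}

\begin{proof}
We have $\E_\RR L=\KL(\RR\|\PP)=\rho^2/2$. If $\rho\le n^{-1/2}$, both curves lie within $\rho/2$ of $1-\alpha$ by Pinsker's inequality. If $\rho\ge\sqrt n$, the claim is trivial. So assume that $\theta=\rho/\sqrt n\le1$.

Use $\E_{R_i}e^{-L_i}=1$, the inequality $|e^{-t}-1+t-t^2/2|\le|t|^3(1+e^{-t})$, and Lemma~\ref{lem:small}. They give
\[
|\E_{R_i}L_i^2-2\E_{R_i}L_i|\le2\int|L_i|^3(r_i+p_i)\,d\gamma\lesssim\theta^3 .
\]
In particular $0\le\E_{R_i}L_i\lesssim\theta^2$. Summing over $i$ yields $|\Var_\RR L-\rho^2|\le Kn^\eta\theta\rho^2$. If $Kn^\eta\theta>1/2$, the claimed bound is again trivial. Otherwise the Berry--Esseen theorem shows that the law of $L$ under $\RR$ has Kolmogorov distance
\[
\zeta\lesssim n\theta^3/\rho^3+\theta=(1+\rho)/\sqrt n
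\]
from $\cN(\rho^2/2,\rho^2)$.

Let $F$ be the distribution function of $e^{-L}$ under $\RR$. Since $\PP\phi=\E_\RR[\phi e^{-L}]$, the smallest size of a test with power $u$ is $A(u)=\int_0^uF^{-1}(v)\,dv$. This is an increasing bijection of $[0,1]$, with inverse $1-\beta^*(\cdot\,;\PP,\RR)$. Define $F_\rho$ and $A_\rho$ in the same way for $\cN(0,1)$ against $\cN(\rho,1)$. Then $|F-F_\rho|\le\zeta$, so $F^{-1}(v)\le F_\rho^{-1}(v+\zeta)$ for $v<1-\zeta$. Integrating gives $A(u)\le A_\rho(u+\zeta)$ for $u\le1-\zeta$. The same holds with the two functions exchanged, so their inverses differ by at most $\zeta$.
\end{proof}

The next lemma compares $\QQ^\sy$ with $\RR^\sy$ without assuming that $Q_i$ is close to $R_i$.

\begin{lem}\label{lem:fock}
Let $Q_1,\dots,Q_m$ and $R_1,\dots,R_m$ be probability measures with the same average $\mu$. Suppose that each of them has $\chi^2$ divergence at most $K_0$ from $\mu$, in both directions. Put $\psi_i=dQ_i/d\mu-1$ and $T=\frac1m\sum_i\psi_i\otimes\psi_i$, an operator on $L^2(\mu)$. Let $\ell$ be the density of the symmetrization of $\bigotimes_iQ_i$ with respect to $\mu^{\otimes m}$. Define $\psi_i',T',\ell'$ in the same way from the $R_i$. Then, in $L^2(\mu^{\otimes m})$,
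\[
\|\ell\|_2\le K,\qquad\|\ell-\ell'\|_2\le K\big(\|T-T'\|_{\mathrm{HS}}+m^{-1/2}\big),
\]
where $K$ depends only on $K_0$.
\end{lem}

\begin{proof}
\emph{Spectrum.} We have $\operatorname{tr}T\le K_0$. Let $f\in L^2(\mu)$ have mean zero. Then $\langle f,Tf\rangle=\frac1m\sum_i(Q_if)^2$ and $\mu f^2=\langle f,Tf\rangle+\frac1m\sum_i\Var_{Q_i}f$. By Cauchy--Schwarz, $(Q_if)^2=(Q_if-\mu f)^2\le K_0\Var_{Q_i}f$. Since $T$ annihilates constants, its eigenvalues $\lambda_j$ are at most $1-c$, where $c=1/(1+K_0)$. The same holds for $T'$.

\emph{Gaussian representation.} Choose a real orthonormal basis $(f_j)$ of the span of all $\psi_i$ and $\psi_i'$. Let $\xi_0,\xi_1,\dots$ be independent standard complex Gaussians. Put $Z_i=\sum_{j\ge1}\langle\psi_i,f_j\rangle\xi_j$, and define $Z_i'$ likewise. Then $\sum_iZ_i=\sum_iZ_i'=0$. Wick's formula states that $\E\prod_iU_i\overline{V_i}=\per(\E U_i\overline{V_j})$ for complex linear forms $U_i,V_j$ in the $\xi$'s. Expanding the two symmetrizations gives
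\[
\langle\ell,\ell'\rangle=\frac1{m!}\per\big(1+\langle\psi_i,\psi_j'\rangle\big)=\frac1{m!}\E\prod_i(\xi_0+Z_i)\overline{(\xi_0+Z_i')},
\]
and similarly for $\langle\ell,\ell\rangle$ and $\langle\ell',\ell'\rangle$. Rotate all variables by the phase of $\xi_0$, and note that $|\xi_0|^2$ is a standard exponential variable. We obtain
\begin{equation}\label{eq:fock}
\|\ell-\ell'\|_2^2=\int_0^\infty\frac{s^me^{-s}}{m!}\,\E\Big|\prod_i\Big(1+\frac{Z_i}{\sqrt s}\Big)-\prod_i\Big(1+\frac{Z_i'}{\sqrt s}\Big)\Big|^2ds .
\end{equation}
Let $Y=\frac1m\sum_i|Z_i|^2$, and define $Y'$ likewise. By the spectral bounds, $(1+c)\lambda_j\le1-c^2$ and
\begin{equation}\label{eq:expY}
\E e^{(1+c)Y}=\prod_j\big(1-(1+c)\lambda_j\big)^{-1}\le\exp(2K_0/c^2).
\end{equation}
The same bound holds for $Y'$. We split~\eqref{eq:fock} at $s=bm$, where $b=(1+c/2)^{-1}$.

\emph{Small $s$.} By the AM--GM inequality and $\sum_iZ_i=0$,
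\[
\frac1{m!}\prod_i|\sqrt s+Z_i|^2\le\frac{(s+Y)^m}{m!}\le b^me^{(s+Y)/b}.
\]
By~\eqref{eq:expY}, the range $s<bm$ contributes at most $Km(be^{1-b})^m$. This is at most $K/m$, since $be^{1-b}<1$.

\emph{Large $s$.} For complex $u$, both $|(1+u)e^{-u}|$ and $|e^{-u^2/2}|$ are at most $e^{|u|^2/2}$. The two numbers $(1+u)e^{-u}$ and $e^{-u^2/2}$ differ by $O(|u|^3e^{|u|^2/2})$, by Taylor's theorem for $|u|\le1$ and the triangle inequality otherwise. If $\sum_iu_i=0$, telescoping therefore gives
\[
\Big|\prod_i(1+u_i)-e^{-\sum_iu_i^2/2}\Big|\le O(1)\sum_i|u_i|^3\;e^{\sum_i|u_i|^2/2}.
\]
Apply this to $u_i=Z_i/\sqrt s$ and to $u_i=Z_i'/\sqrt s$, and use $|e^a-e^{a'}|\le|a-a'|e^{\max(|a|,|a'|)}$. For $s\ge bm$, the difference of products in~\eqref{eq:fock} is at most $KHe^{\max(Y,Y')/(2b)}$ in modulus, where
\[
H=m^{-3/2}\sum_i\big(|Z_i|^3+|Z_i'|^3\big)+\Big|\frac1m\sum_i\big(Z_i^2-Z_i'^2\big)\Big| .
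\]
The first term has $L^k$ norm $O_{k,K_0}(m^{-1/2})$. The second is the modulus of the quadratic form $\xi^{\top}(T-T')\xi$, whose $L^2$ norm is $\sqrt2\|T-T'\|_{\mathrm{HS}}$. By hypercontractivity, its $L^k$ norm is $O_k(\|T-T'\|_{\mathrm{HS}})$. Since $1/b<1+c$, H\"older's inequality and~\eqref{eq:expY} bound the contribution of $s\ge bm$ by $K(\|T-T'\|_{\mathrm{HS}}+m^{-1/2})^2$.

Finally, $\|\ell\|_2^2$ is given by~\eqref{eq:fock} with only the first product. For $s\ge bm$, the squared modulus of this product is at most $e^{Y/b}$. The same split gives $\|\ell\|_2\le K$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:curve}]
Apply Lemma~\ref{lem:fock} in each class with $\mu=\bar Q$. Its hypotheses follow from~\eqref{eq:mom}. The kernel of $T-T'$ is
\[
\frac1{\bar q\otimes\bar q}\cdot\frac1m\sum_j(q_j\otimes q_j-r_j\otimes r_j),
\]
so $\|T-T'\|_{\mathrm{HS}}\lesssim\theta$ by Lemma~\ref{lem:small} and H\"older's inequality. Summing over classes gives $\TV(\QQ^\sy,\RR^\sy)\lesssim(1+\rho)/\sqrt n$. Because $L$ is invariant, $\beta^*(\cdot\,;\PP^\sy,\RR^\sy)=\beta^*(\cdot\,;\PP,\RR)$. Lemma~\ref{lem:product} now bounds the left side of~\eqref{eq:curve} by $K(1+\rho)n^{-1/2+\eta/2}$. Choose $n_0$ so that $K\le n_0^{\eta/2}$.
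\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}: the Threshold}\label{a:far}
We may assume that $\eta<1/4$. Below, ``large $n$'' means $n\ge n_0(B,\kappa,\eta)$. Let $\Lambda=\log(d\QQ^\sy/d\PP^\sy)$.

\begin{lem}\label{lem:vdw}
For every $0<\eta<1/4$ and large $n$, $\QQ^\sy(|\Lambda-L|>2n^\eta)\le K/n$.
\end{lem}

\begin{proof}
Let $\MM$ be the product measure with marginal $Q_0$ in coordinate $0$ and the class average $\bar Q$ in every other coordinate. Let $\ell_Q$ and $\ell_R$ be the densities of $\QQ^\sy$ and $\RR^\sy$ with respect to $\MM$. Since $L$ is invariant, $\Lambda-L=\log(\ell_Q/\ell_R)$. Lemma~\ref{lem:fock} gives $\MM\ell_Q^2\le K$. Hence
\[
\QQ^\sy(\ell_Q<\ell_R/n)\le1/n,\qquad\QQ^\sy(\ell_Q>n)\le K/n .
\]
By Cauchy--Schwarz, it remains to prove that $\MM(\log\ell_R<-n^\eta)\le Kn^{-2}$.

Work in one class, with $z_1,\dots,z_m$ independent draws from $\bar Q$. Let $A_{ij}=r_i(z_j)/(m\bar q(z_j))$. The factor of $\ell_R$ belonging to this class is $(m^m/m!)\per A$, and every column of $A$ sums to $1$. Each row sum is an average of $m$ i.i.d.\ variables with mean $1$. Each sum $\sum_j\min(A_{ij},A_{kj})$ is an average of $m$ i.i.d.\ variables whose mean is at least some constant $2o>0$, by~\eqref{eq:overlap}. By~\eqref{eq:mom}, all these variables have bounded moments of every order, so the averages have central moments $O(m^{-l})$ of order $2l$. Put $\zeta=m^{-1/2+\eta/4}$, and apply Markov's inequality with $l$ large and a union bound. Outside an event of probability $Km^{-2}$, all row sums are within $\zeta$ of $1$ and all the overlap sums are at least $o$.

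On this event and for large $n$, apply Lemma~\ref{lem:balance} to the rows of $A$ with counting measure. It gives a doubly stochastic matrix $\Pi$ with $|\Pi_{ij}-A_{ij}|\le(2\zeta/o)A_{ij}$. Both matrices have total mass $m$, so
\[
\sum_{i,j}\Pi_{ij}\log\frac{\Pi_{ij}}{A_{ij}}\le\sum_{i,j}\frac{(\Pi_{ij}-A_{ij})^2}{A_{ij}}\le Km^{\eta/2}.
\]
By Sinkhorn's theorem~\cite{sinkhorn}, the positive matrix $A$ can be written as $A_{ij}=s_i\Pi^*_{ij}t_j$ with $\Pi^*$ doubly stochastic and $s_i,t_j>0$. The van der Waerden inequality~\cite{egorychev,falikman} states that $\per\Pi^*\ge m!/m^m$. Hence
\[
\log\Big(\frac{m^m}{m!}\per A\Big)\ge\sum_i\log(s_it_i)=\sum_{i,j}\Pi_{ij}\log\frac{A_{ij}}{\Pi^*_{ij}}\ge\sum_{i,j}\Pi_{ij}\log\frac{A_{ij}}{\Pi_{ij}}\ge-Km^{\eta/2}.
\]
Summing over at most $1/\kappa$ classes completes the proof.
\end{proof}

\begin{lem}\label{lem:far}
Let $\rho\ge n^{1/4}$ and $t=\rho\,n^{-1/4+\eta/2}$. For large $n$,
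\[
\alpha<n^{-1/2}e^{-\rho^2/2-t}\ \Longrightarrow\ \beta^\sy(\alpha)>\tfrac12,\qquad\quad
\alpha\ge e^{-\rho^2/2+t}\ \Longrightarrow\ \beta^\sy(\alpha)<\tfrac12 .
\]
\end{lem}

\begin{proof}
The law of $L$ is the same under $\QQ$ and $\QQ^\sy$. In each class, $L_i=\log a_i+f$ with $f=\log(\bar q/w)$. Since $\sum_iQ_i=\sum_iR_i$ in each class, $\E_\QQ L=\E_\RR L=\rho^2/2$. Let $V=\Var_\QQ L$. Lemma~\ref{lem:small} gives $V\lesssim\rho^2$.

For a lower bound on $V$, fix $i$ and put $v_i=\Var_{Q_i}f$ and $s=Q_if$. Jensen's inequality and~\eqref{eq:mom} give $e^s\le K$. The function $g=\bar q-e^sw$ satisfies $|g|\le|f-s|(\bar q+e^sw)$. By Cauchy--Schwarz and~\eqref{eq:mom}, $\|g\|_1\le K\sqrt{v_i}$. Since $\int g\,d\gamma=1-e^s$, also $\|\bar q-w\|_1\le K\sqrt{v_i}$. Now use Lemma~\ref{lem:sink}, the inequality $\sum_j\log a_j\le0$, and Lemma~\ref{lem:norm}. For every $\eta'\in(0,1)$,
\[
S_c\le m\int\frac{(\bar q-w)^2}w\,d\gamma\le Km\|\bar q-w\|_4^2\le Kmv_i^{1-\eta'}\le Km^{\eta'}(1+mv_i).
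\]
Averaging over $i$ and summing over classes gives $\rho^2\lesssim1+V$. Since $\rho^2\ge\sqrt n$, we have $V\ge1$ and $\rho^2\lesssim V$ for large $n$.

The Berry--Esseen error for $L$ under $\QQ$ is therefore $\lesssim n\theta^3/\rho^3=n^{-1/2}$. For large $n$ we have $t/(2\sqrt V)\ge n^{-1/4}$. By Lemma~\ref{lem:vdw} with $\eta/4$ in place of $\eta$, we also have $\QQ^\sy(|\Lambda-L|>t/2)\le K/n$. Consequently each of the events
\[
\mathcal E_-=\{\Lambda\le\rho^2/2+t\},\qquad\mathcal E_+=\{\Lambda\ge\rho^2/2-t\}
\]
has $\QQ^\sy$-probability at least $1/2+n^{-1/2}$ for large $n$. Any test with $\QQ^\sy\phi\ge1/2$ then satisfies
\[
\PP^\sy\phi\ge\QQ^\sy\big[\phi e^{-\Lambda}\mathbf 1_{\mathcal E_-}\big]\ge n^{-1/2}e^{-\rho^2/2-t},
\]
which is the first implication. The test $\mathbf 1_{\mathcal E_+}$ has power above $1/2$ and size at most $e^{-\rho^2/2+t}$, which gives the second.
\end{proof}

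\begin{proof}[Proof of (i) and (ii)]
Put $\zeta=n^{-1/4+\eta}$, $z_A=\Phi^{-1}(p_A)$ and $z_B=\Phi^{-1}(1-p_B)$, so that $\rho^*=(z_A+z_B)/2$. By~\eqref{eq:norm},
\begin{equation}\label{eq:sandwich}
p_B\le\Phi(-\rho^*)\le1-p_A\le Cp_B .
\end{equation}
By Lemma~\ref{lem:reduce}, it suffices to show that $J=\beta^\sy(1-p_A)+\beta^\sy(p_B)-1$ is positive in case (i) and negative in case (ii).

\emph{Suppose that $\rho\le n^{1/4}$.} From $p_A>p_B$ and~\eqref{eq:norm} we get $p_A>1/C$. On $[\Phi^{-1}(1/C),\infty)$, the derivative of $-\log\Phi(-z)$ is bounded below by a positive constant depending only on $C$. Since $\Phi(-z_A)\le C\Phi(-z_B)$, it follows that $0\le s:=(z_B-z_A)/2\le K$. Define $F(u)=\Phi(u-s)+\Phi(u+s)-1$. This function is odd and increasing, with $F'\ge1/K$ on $[-1,1]$. Applying~\eqref{eq:curve} with $\eta/2$ gives
\[
|J-F(\rho^*-\rho)|\le4n^{-1/4+\eta/2}.
\]
For large $n$ the right side is less than $F(\zeta)$. Thus $J$ has the sign of $\rho^*-\rho$ whenever $|\rho^*-\rho|\ge\zeta$.

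\emph{Suppose that $\rho\ge n^{1/4}$.} We use the bounds $e^{-z^2/2}/(\sqrt{2\pi}(1+z))\le\Phi(-z)\le e^{-z^2/2}$, valid for $z\ge0$. Let $t$ be as in Lemma~\ref{lem:far}. For large $n$, uniformly in $\rho\ge n^{1/4}$,
\[
\rho\zeta/2>t+\log\big(C\sqrt{2\pi n}\,(1+\rho)\big).
\]
In case (i), \eqref{eq:sandwich} shows that $p_B$ and $1-p_A$ are both at most
\[
C\Phi(-\rho-\zeta)\le Ce^{-\rho^2/2-\rho\zeta}<n^{-1/2}e^{-\rho^2/2-t}.
\]
Lemma~\ref{lem:far} gives $J>0$. In case (ii), they are both at least
\[
\frac{\Phi(-\rho+\zeta)}C\ge\frac{e^{-\rho^2/2+\rho\zeta/2}}{C\sqrt{2\pi}\,(1+\rho)}\ge e^{-\rho^2/2+t},
\]
and Lemma~\ref{lem:far} gives $J<0$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $d_i$ be the mean of $R_i$ minus $x_i$. The variational formula for relative entropy, applied to a linear function, gives $\KL(R_i\|P_i)\ge\|d_i\|^2/2$. In each class, $\sum_id_i=\sum_i\delta_i$. Cauchy--Schwarz now gives the lower bound in~\eqref{eq:size}, and also $2S_c\ge\|\sum_{i\in I_c}\delta_i\|^2/|I_c|$. The latter shows that $\rho=\rho_0$ if $\delta_i$ is constant on each class. Conversely, if $\rho=\rho_0$, then $R_i=Q_i$ by uniqueness. By~\eqref{eq:sink}, the functions $q_i/p_i\propto e^{\langle\delta_i,z\rangle}$ are then proportional within a class, so the $\delta_i$ agree there.

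For the upper bound, work in one class and put $b=\|\bar q-\bar p\|_4$. We claim that
\begin{equation}\label{eq:Supper}
S_c\le Kmb^2 .
\end{equation}
The functions $u_i=p_i\bar q/\bar p$ sum to $m\bar q$ and satisfy~\eqref{eq:mom}, hence~\eqref{eq:overlap}. Also $|\int u_i\,d\gamma-1|\le Kb$. If $b$ is below a suitable constant, Lemma~\ref{lem:balance} gives feasible densities $v_i$ with
\[
|v_i-p_i|\le Kbu_i+p_i|\bar q-\bar p|/\bar p .
\]
H\"older's inequality gives $\int(v_i-p_i)^2/p_i\,d\gamma\le Kb^2$, and $\KL\le\chi^2$ proves~\eqref{eq:Supper}. For larger $b$, use $S_c\le\sum_i\KL(Q_i\|P_i)\le Km$.

Along the segment $x(t)=x_i+t\delta_i$, the derivative of $E_{x(t)}$ is $\langle\delta_i,z-x(t)\rangle E_{x(t)}$, which has $L^4$ norm at most $K\|\delta_i\|$. Hence
\begin{equation}\label{eq:lip}
\|q_i-p_i\|_4\le K\|\delta_i\|,
\end{equation}
and $b\le(K/m)\sum_i\|\delta_i\|$. Insert this in~\eqref{eq:Supper}, use $m\ge\kappa n$, and sum over classes.
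\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grow}]
In~\eqref{eq:mom}, \eqref{eq:overlap}, \eqref{eq:lip} and Lemmas~\ref{lem:norm}--\ref{lem:product}, the constants depend on $B$ only through fixed powers of $1+B$ and $e^{B^2}$. They can therefore be taken of the form $e^{c(1+B^2)}$, and the same is true in the rest of this proof. For the entropic surrogate, \eqref{eq:overlap} gives $1/(1-\tau_{ij})\le K$. By~\eqref{eq:cost}, \eqref{eq:flow} and H\"older's inequality,
\begin{equation}\label{eq:costbound}
\varepsilon^2\le\frac Kn\sum_{i=1}^n\|q_i-r_i\|_4^2 .
\end{equation}
Now~\eqref{eq:lip} and Lemma~\ref{lem:small} give $\varepsilon\lesssim\rho_0/\sqrt n+\theta\lesssim(1+\rho_0)/\sqrt n$. The result follows from Theorem~\ref{thm:tight} and Lemma~\ref{lem:product}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
In each class, take one of the $P_i$ as $\gamma$. Constants now depend on $\Gamma$ and $\kappa$. The densities $p_i,q_i,\bar p,\bar q,w$ lie in $[1/\Gamma,\Gamma]$. Thus $a_i\in[\Gamma^{-2},\Gamma^2]$, $r_i\in[\Gamma^{-5},\Gamma^5]$ and $1-\tau_{ij}\ge\Gamma^{-5}$. The proof of~\eqref{eq:Supper} applies unchanged, with $b\le\Gamma r/m$, and gives $S\le Kr^2/n$. The choice $R_i=Q_i$ also gives $S\le r\log\Gamma$.

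Since all densities are bounded above and below, \eqref{eq:costbound} holds with $L^2$ norms. We have $\sum_i\|q_i-p_i\|_2^2\le Kr$ and
\[
\sum_i\|r_i-p_i\|_2^2\le K\sum_i\|\sqrt{r_i}-\sqrt{p_i}\|_2^2\le KS\le Kr .
\]
Hence $\varepsilon\le K\sqrt{r/n}$. If $\Omega=0$, Pinsker's inequality gives $\beta^*(\alpha;\PP,\RR)\ge1-\alpha-\sqrt{S/2}$. Condition~\eqref{eq:new} therefore holds when $p_A-p_B>\sqrt{2S}+2\varepsilon$, and the right side is at most $Kr/\sqrt n$.
\end{proof}

\end{document}
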